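# The Optimal Oracle Complexity of Matrix-Free Two-to-Infinity Norm Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many products with $A\in\mathbb R^{d\times n}$ and $A^\top$ are needed to estimate $\|A\|_{2\to\infty}$. For relative accuracy $\varepsilon$ below an absolute constant, failure probability $\delta=e^{-L}\le1/3$, and matrices with $\|A\|_F^2\le\rho\|A\|_{2\to\infty}^2$, where $2\le\rho\le d$, the answer is
$$
\Theta\left(\min\left\{d,\ n,\ \frac1{\varepsilon^2}\log\frac{1+\varepsilon^2\rho}{\delta},\ \rho+\frac{L}{\log(2+L/\rho)}\right\}\right).
$$
The same formula holds for exact computation under a relative gap $\varepsilon$. The upper bound improves the guarantees of TwINEst, TwINEst++ and the Johnson–Lindenstrauss estimator. The lower bound applies to all randomized adaptive algorithms, and answers a question of Tsyganov, Frolov, Samsonov and Rakhuba.

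## 1 Introduction

Many large matrices, such as Jacobians of neural networks, are available only through the maps $x\mapsto Ax$ and $x\mapsto A^\top x$. We ask how many such products it takes to find the largest Euclidean norm of a row,
$$
\|A\|_{2\to\infty}=\max_{i\in[d]}\|A_i\|_2 .
$$
All results transfer to the one-to-two norm by transposition.

Write $M=\|A\|_{2\to\infty}^2$, and let $\Delta$ be the difference between $M$ and the largest squared row norm below $M$. Put
$$
\sigma=\|AA^\top-\operatorname{diag}(AA^\top)\|_{2\to\infty},\qquad \rho(A)=\|A\|_F^2/M\in[1,d].
$$
Tsyganov et al. (2025, Theorems 2 and 4) proved that their algorithms TwINEst and TwINEst++ return the exact norm with probability $1-\delta$ once the number of samples exceeds, respectively,
$$
\frac{8\sigma^2}{\Delta^2}\log\frac{2d}{\delta}
\qquad\text{and}\qquad
C\left(\rho(A)\,\frac{M}{\Delta}\sqrt{\log\frac2\delta}+\log\frac1\delta\right).\tag{1}
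$$
They left lower bounds open. This paper contributes the following.

- **A better upper bound.** One algorithm improves both bounds in (1). In the first, $\sigma$ becomes $\min\{\sigma,M\}$ and the dimension $d$ disappears. In the second, the factor $(M/\Delta)\sqrt{\log(2/\delta)}$ disappears, so exact recovery needs no gap.
- **A matching lower bound.** The resulting complexity is optimal in $d,n,\rho,\varepsilon$ and $\delta$ simultaneously, with no logarithmic loss. This is the main part of the work.

Section 2 reviews earlier results. Section 3 gives the algorithm and Section 4 the lower bounds. The proofs are in Appendices A and B.

**Notations.** Rows $A_i$ are treated as column vectors. We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|A\|_2$ for the spectral norm. We assume $A\ne0$, and set $\Delta=M$ if all rows have equal norm. Throughout, $L=\log(1/\delta)$, and $\gamma$ is the standard Gaussian measure. The letter $C$ and the symbols $\gtrsim,\asymp$ refer to absolute constants.

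## 2 Related Work

The closest work is that of Tsyganov et al. (2025). TwINEst applies the diagonal estimator of Bekas, Kokiopoulou and Saad (2007) to $AA^\top$ and then reads the row with the largest score. TwINEst++ adds the deflation of Hutch++ (Meyer et al. 2021). Evaluating several candidates exactly is also familiar from block norm estimators (Higham and Tisseur 2000).

A Johnson–Lindenstrauss (JL) sketch approximates all row norms to relative error $\varepsilon$ with $O(\varepsilon^{-2}\log(d/\delta))$ products; see Sun et al. (2019, Section 4.3) and the survey of Epperly, Kressner and Nakatsukasa (2026). Sobczyk and Luisier (2022) combine this sketch with deflation, which helps when the spectrum decays. Our algorithm uses the same sketch, but needs it only to place a maximal row on a shortlist. The quantity $\varepsilon^{-2}\log(\varepsilon^2d)$ also appears in the lower bound of Larsen and Nelson (2017), which concerns embeddings rather than adaptive queries.

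Matrix-vector lower bounds are known for eigenvectors (Simchowitz, El Alaoui and Recht 2018), traces (Meyer et al. 2021; Jiang et al. 2021), and approximation with a fixed sparsity pattern, including the diagonal (Amsel et al. 2024). A term of order $L/\log L$ occurs in the non-adaptive trace bound of Jiang et al. We know of no earlier matching lower bound for the two-to-infinity norm.

Our proofs borrow Gaussian conditioning and truncated likelihood ratios from this literature, notably from Simchowitz et al. Revealing information gradually through affine tilts is an idea from localization schemes (Chen and Eldan 2022). Our use of independent blocks parallels the rectangle property in communication complexity.

## 3 Two-to-Infinity Norm Estimation

Reading the whole matrix takes $\min\{d,n\}$ products. On tall matrices, both bounds in (1) can exceed this.

**Example 1 (Tall Matrices).** *Let $d=n^2$ with $n\ge8$, and suppose that all squared row norms lie in $[M/2,M]$. Then the bounds in (1) are $\Omega(n\log n)$ and $\Omega(n^2)$, respectively.*

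*Explanation.* We have $\rho(A)\ge d/2$ and $\Delta\le M$. Since $AA^\top$ has rank at most $n$, we also have $d(\sigma^2+M^2)\ge\|AA^\top\|_F^2\ge\|A\|_F^4/n$. Thus $\sigma^2\ge(n/4-1)M^2$. ∎

For these matrices, Theorem 1 below gives $O(\log n)$ products when $\Delta/M$ and $\delta$ are constant.

### 3.1 Two Estimators of the Row Norms

**Definition 1.** Let $G\in\mathbb R^{n\times m}$ be standard Gaussian and let $X^1,\dots,X^m\in\{-1,1\}^d$ be Rademacher vectors, all independent. Set
$$
s_i=\frac1m\|(AG)_i\|^2,\qquad D=\frac1m\sum_{k=1}^mX^k\odot AA^\top X^k ,
$$
where $\odot$ is the entrywise product.

Both $s_i$ and $D_i$ have mean $\|A_i\|^2$. The JL score $s_i$ has the law of $\|A_i\|^2\chi^2_m/m$. For the Hutchinson score $D_i$, Hoeffding's inequality gives (see Tsyganov et al. 2025, Appendix A)
$$
\mathbb P\big(|D_i-\|A_i\|^2|\ge x\big)\le2\exp\big(-mx^2/(2\sigma^2)\big).\tag{2}
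$$

### 3.2 Our method

Reading a row costs one product, $A^\top e_i$. After spending $O(m)$ products on scores, we can therefore afford to read $O(m)$ rows. A maximal row is then missed only if $m$ other rows outscore it.

> **Algorithm 1: Shortlist estimator**
>
> **Input:** oracles for $A$ and $A^\top$, and $m\in\mathbb N$.
>
> 1. Compute the scores $s$ and $D$.
> 2. Read the $m$ rows with the largest $s_i$. Let $M_1$ be their largest squared norm.
> 3. Among the rows with $s_i\ge M_1/2$, read the $m$ with the largest $D_i$.
> 4. Read the row with the largest $D_i$ overall.
> 5. Return $T$, the largest norm of a row that was read.

If fewer than $m$ rows are eligible in a step, all of them are read. The algorithm makes at most $5m+1$ products.

**Theorem 1 (Shortlist Oracle Complexity).** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$, $\rho\ge\rho(A)$ and*
$$
\kappa\ge\max\left\{1,\ \frac{\min\{\sigma,M\}^2}{(\varepsilon M)^2}\right\}.
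$$
*If*
$$
m\ge C\min\left\{\kappa\log\frac{1+\rho/\kappa}{\delta},\ \ \rho+\frac{L}{\log(2+L/\rho)}\right\},
$$
*then $(1-\varepsilon)M<T^2\le M$ with probability at least $1-\delta$. For $\varepsilon=\Delta/M$, this event is $T=\|A\|_{2\to\infty}$.*

**Discussion.** The proof is in Appendix B.1. Step 4 reads the row chosen by TwINEst, so Algorithm 1 is never less accurate than TwINEst with the same samples. It therefore retains the first bound in (1) even when $\sigma<\Delta$.

The second term of the minimum is at most a constant multiple of the TwINEst++ bound, and it stays bounded as $\Delta\to0$. The choice $\kappa=\varepsilon^{-2}$ is always allowed, and it replaces $\log d$ in the JL bound by $\log(1+\varepsilon^2\rho)$.

## 4 Matching Lower Bounds

An algorithm may be randomized. It may choose each real query vector, and whether to apply $A$ or $A^\top$, as any Borel function of the earlier answers. Answers are exact. We consider two problems on $d\times n$ matrices with $\rho(A)\le\rho$.

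- *Exact problem:* return $\|A\|_{2\to\infty}$, under the promise $\Delta\ge\varepsilon M$.
- *Approximate problem:* return $T$ with $(1-\varepsilon)M<T^2\le M$, with no promise on $\Delta$.

Only a number is required, not the index of a row. For either problem, let $Q$ be the least worst-case number of products of an algorithm that succeeds with probability at least $1-\delta$ on every admissible input.

**Theorem 2 (Optimal Oracle Complexity).** *There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge1$, $2\le\rho\le d$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$, both problems satisfy*
$$
Q\asymp\min\left\{d,\ n,\ \frac1{\varepsilon^2}\log\frac{1+\varepsilon^2\rho}{\delta},\ \rho+\frac{L}{\log(2+L/\rho)}\right\}.
$$

The lower bound combines three propositions. In them, $t_0$ and $N_0$ are large absolute constants, $c_0$ is a small absolute constant, and $N$ is an integer. We assume $2\le\rho\le d$ and $\delta\le1/3$.

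**Proposition 3 (Many Rows).** *If $t_0\le t\le c_0\sqrt N$, $\varepsilon\le t/(2\sqrt N)$, $N\le n$ and $Ne^{161t^2}\le\rho$, then $Q>c_0N$.*

**Proposition 4 (Small Failure Probability).** *If $t_0\le t\le c_0\sqrt N$, $\varepsilon\le t/(5\sqrt N)$, $N\le\min\{n,\rho-1\}$ and $L\ge6t^2$, then $Q>c_0N$.*

**Proposition 5 (Very Small Failure Probability).** *If $\max\{\rho,N_0\}\le N\le\min\{n,d-1\}$, $\varepsilon\le1/2$ and $L\ge25N\log(2N/\rho)$, then $Q>c_0N$.*

**Discussion.** The natural hard instance is a Gaussian matrix with one enlarged row. That row must exceed the largest Gaussian row, which loses a logarithmic factor when $\varepsilon^2d$ is bounded. We therefore truncate the other rows, at the price of a non-Gaussian posterior. Proposition 3 handles this posterior through log-concavity. Propositions 4 and 5 use changes of variables that enlarge one row and preserve every oracle answer.

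**Remark 6 (Arbitrary Matrices).** Taking $\rho=d$ and $\delta=1/3$ gives
$$
Q\asymp\min\{n,\ \varepsilon^{-2}\log(1+\varepsilon^2d)\}.
$$
Estimates of all row norms yield an estimate of their maximum. Hence the JL estimator of all row norms is optimal among adaptive two-sided algorithms whenever $d^{-0.49}\le\varepsilon\le\varepsilon_0/3$ and $n\ge\varepsilon^{-2}\log d$.

## 5 Conclusion

Scoring the rows and reading a shortlist is optimal for the two-to-infinity and one-to-two norms, except when reading the whole matrix is cheaper. This optimality is in the worst case over the classes of Section 4, and the constants in the lower bound are far from sharp. The best possible use of additional structure, such as $\sigma\ll M$, remains open.

## A Technical Lemmas

Let $\varphi(u)=ue^{1-u}$. The Chernoff bounds for $X\sim\chi_m^2/m$ are
$$
\mathbb P(X\ge u)\le\varphi(u)^{m/2}\quad(u\ge1),\qquad \mathbb P(X\le u)\le\varphi(u)^{m/2}\quad(0<u\le1).\tag{3}
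$$
By Jensen's inequality for the moment generating function, they also hold for convex combinations of such variables, whatever their dependence. We use $\varphi(u)\le3/(2u)$ for $u>0$. For $0\le x\le1$, we use $\varphi(1+x)\le e^{-x^2/4}$ and $\varphi(1-x)\le e^{-x^2/2}$.

**Lemma 7.** *Let $z\sim\mathcal N(0,I_N)$ with $N\ge2$, let $r_0=\sqrt{N-1}$, and let $0\le x\le r_0/100$. Then*
$$
\mathbb P(\|z\|>r_0+x)\le2e^{-0.99x^2},\qquad \mathbb P(x\le\|z\|-r_0\le x+1)\ge\tfrac13e^{-(x+1)^2}.
$$

*Proof.* The density $f$ of $\|z\|$ has mode $r_0$, and $(\log f)''(r)=-1-r_0^2/r^2$. This is at most $-1$ everywhere, at least $-2$ on $[r_0,\infty)$, and at most $-1.98$ on $[r_0,1.01r_0]$. Since $\int f=1$, the first two facts give $(2\pi)^{-1/2}\le f(r_0)\le2/\sqrt\pi$.

The first probability is at most $f(r_0+x)\int_0^\infty e^{-v^2/2}dv\le\sqrt2e^{-0.99x^2}$. The second is at least $f(r_0)e^{-(x+1)^2}$. ∎

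Consider adaptive scalar measurements $y_k=\langle W_k,A\rangle$, $k\in[\ell]$, where $W_k$ is a Borel function of $y_1,\dots,y_{k-1}$. We call $y$ the *transcript*. Let $H=\{W_1,\dots,W_\ell\}^\perp$, let $\tilde A$ be the projection of $A$ onto $H$, and let $\hat A=A-\tilde A$. Then $H$ and $\hat A$ are functions of $y$, and the inputs that produce $y$ form the *fiber* $\hat A+H$. The next lemma is standard.

**Lemma 8.** *If $A\sim\gamma$, then given $y$ the matrix $\tilde A$ is standard Gaussian on $H$. Moreover, for $0\le\lambda\le1/4$,*
$$
\mathbb E\exp\Big(\lambda\big(\mathbb E[\|A\|_F^2\mid y]-\mathbb E\|A\|_F^2\big)\Big)\le e^{2\lambda^2\ell}.
$$

*Proof.* Use induction on $\ell$. A measurement in the span of the earlier ones reveals nothing. Any other measurement reveals one coordinate $\xi$ of the current $\tilde A$, along a unit vector determined by the past. Conditionally on the past, $\xi$ is standard normal and independent of the remaining coordinates. The conditional mean of $\|A\|_F^2$ changes by $\xi^2-1$, and $\mathbb Ee^{\lambda(\xi^2-1)}\le e^{2\lambda^2}$. ∎

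Suppose that a Borel map $\Phi$ acts on each fiber as an affine bijection of that fiber, with determinant $\det\Phi$. Lemma 8 and a change of variables on each fiber give, for $h\ge0$,
$$
\int h\,d\gamma=\int h(\Phi A)\,R(A)\,d\gamma(A),\qquad R(A)=|\det\Phi|\,e^{(\|A\|_F^2-\|\Phi A\|_F^2)/2}.\tag{4}
$$

If the measurements come from $q$ matrix-vector products, then $\tilde A=PAP'$. Here $P$ and $P'$ project onto the orthogonal complements of the vectors multiplied by $A^\top$ and by $A$, respectively. In particular,
$$
\sum_i(1-P_{ii})\le q,\qquad\sum_{i\ne j}P_{ij}^2\le1-P_{jj}\ \text{ for each }j,\qquad\|\hat A\|_F^2\le q\|A\|_2^2 .\tag{5}
$$
The last bound follows from the orthogonal decomposition $\hat A=(I-P)A+PA(I-P')$.

We quote two concentration results.

**Lemma 9.** *Let $f$ be $1$-Lipschitz and $x>0$.*

*(a) (Boucheron, Lugosi and Massart 2013.) Under $\gamma$, $\operatorname{Var}f\le1$ and $\gamma(f\ge\mathbb Ef+x)\le e^{-x^2/2}$.*

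*(b) (Bakry and Ledoux 1996; Caffarelli 2000.) Let a probability measure $\mu$ on an affine subspace have a log-concave density with respect to the standard Gaussian measure on that subspace. If $\mu(f\le a)\ge1/2$, then $\mu(f\ge a+x)\le e^{-x^2/2}$.*

**Lemma 10.** *Let $\Psi\ge0$ be $1$-Lipschitz on each fiber, with $\mathbb E_\gamma[\Psi\mid y]\le h(y)$. For every law $\mu$ of $A$,*
$$
\mathbb E_\mu\Psi^2\le2\,\mathbb E_\mu h^2+8\big(1+\mathrm{KL}(\mu\|\gamma)\big).
$$

*Proof.* By Lemmas 8 and 9(a), $\mathbb E_\gamma e^{(\Psi-h)_+^2/4}\le2$. The entropy inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^F$ then gives $\mathbb E_\mu(\Psi-h)_+^2\le4(1+\mathrm{KL}(\mu\|\gamma))$. Finally, $\Psi^2\le2h^2+2(\Psi-h)_+^2$. ∎

## B High Dimensional Proofs

### B.1 Proof of Theorem 1

Normalize $M=1$ and let $*$ be the index of a maximal row. We may assume $4\le m<d$. Call row $i$ *bad* if $\|A_i\|^2\le1-\varepsilon$. The algorithm fails only if every row it reads is bad.

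**Gaussian scores.** By (3), $\mathbb P(s_*<1-\varepsilon/2)\le e^{-m\varepsilon^2/16}$. For a nonzero bad row, put $u=(1-\varepsilon/2)/\|A_i\|^2\ge1+\varepsilon/2$. Then
$$
\mathbb P(s_i\ge1-\varepsilon/2)\le\varphi(u)\,\varphi(1+\varepsilon/2)^{m/4}\le3\|A_i\|^2e^{-m\varepsilon^2/64}.
$$
If the algorithm's Step 2 reads only bad rows and $s_*\ge1-\varepsilon/2$, then at least $m$ bad rows have $s_i\ge1-\varepsilon/2$. By Markov's inequality,
$$
\mathbb P(M_1\le1-\varepsilon)\le(1+3\rho/m)\,e^{-m\varepsilon^2/64}.\tag{6}
$$
If $\sigma\ge M$, then $\kappa\ge\varepsilon^{-2}$, and (6) shows that the first term of the minimum suffices.

**Hutchinson scores.** If $\sigma<M$, then $\kappa\ge\max\{1,\sigma^2/\varepsilon^2\}$. Suppose that $M_1>1/2$, $s_*\ge1/2$ and $D_*\ge1-\varepsilon/2$. Then row $*$ is eligible in Step 3, and every eligible row has $s_i\ge1/4$. Failure therefore requires $m$ bad rows with $s_i\ge1/4$ and $D_i\ge1-\varepsilon/2$.

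We have $\mathbb P(s_i\ge1/4)\le4\|A_i\|^2$, and $s$ is independent of $D$. By (2), the expected number of such rows is at most $8\rho e^{-m/(8\kappa)}$. The three suppositions are controlled by (6) with $\varepsilon=1/2$, by (3) and by (2). The total failure probability is at most
$$
(4+11\rho/m)\,e^{-m/(256\kappa)}.
$$
This is at most $\delta$ when $m\ge C\kappa\log((1+\rho/\kappa)/\delta)$.

**The gap-free bound.** Let $r=\sqrt{m/\rho}\ge1$. If Step 2 misses row $*$, then $\sum_is_i\ge ms_*$. Hence $s_*\le1/r$ or $\sum_is_i\ge\rho r$. The variable $\sum_is_i/\rho(A)$ is a convex combination of $\chi^2_m/m$ variables, so (3) gives
$$
\mathbb P(M_1<1)\le\varphi(1/r)^{m/2}+\varphi(r)^{m/2}\le2\,(e^2\rho/m)^{m/4}.
$$
If $m\ge C(\rho+L/\log(2+L/\rho))$ with $C$ large, then $m/\rho\ge e^2\sqrt{2+L/\rho}$. The last expression is then at most $2e^{-CL/8}\le\delta$. ∎

### B.2 Reduction to a Testing Problem

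Fix $\theta>0$. Call a matrix *low* if all its squared row norms are at most $(1-\varepsilon)\theta$. Call it *high* if one squared row norm is at least $\theta/(1-\varepsilon)$ and all the others are at most $\theta$.

Given such a matrix $A$ with fewer than $d$ rows and at most $n$ columns, form $A^+\in\mathbb R^{d\times n}$ by appending the row $\sqrt\theta e_1^\top$ and padding with zeros. Then $A^+$ satisfies $\Delta\ge\varepsilon M$. It has $M=\theta$ in the low case and $(1-\varepsilon)M\ge\theta$ in the high case.

Run an algorithm for either problem on $A^+$, and answer "high" exactly when $T^2>\theta$. This test uses the same number of products with $A$ and $A^\top$. It errs with probability at most $\delta$ on each low or high matrix with $\rho(A^+)\le\rho$.

In B.3–B.5 we assume that such a test uses $q\le c_0N$ products, and derive a contradiction. We fix its random seed, and average over the seed at the end.

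### B.3 Proof of Proposition 3

Put
$$
r_j=\sqrt{N-1}+jt,\qquad K=\lceil e^{80t^2}\rceil,\qquad b=KN,\qquad\theta=r_{10.5}^2 .
$$
For small $c_0$ we have $12t\le r_0/100$. The matrix $A$ has $N$ columns and $K$ blocks of $b$ rows each. Thus $\rho(A^+)\le Kb+1\le Ne^{161t^2}\le\rho$.

We use three kinds of laws, all with independent rows.

- Under $\mathbb P_0$, each row is standard Gaussian conditioned on having norm at most $r_{10}$.
- Under $\mathbb P_i^*$, the bound for row $i$ is relaxed to $r_{12}$. Thus $\mathbb P_0=\mathbb P_i^*(\,\cdot\mid\|A_i\|\le r_{10})$.
- Finally, $\mathbb P_i=\mathbb P_i^*(\,\cdot\mid\|A_i\|\ge r_{11})$.

Both $1-r_{10}^2/\theta$ and $1-\theta/r_{11}^2$ are at least $tr_0/r_{12}^2\ge t/(2\sqrt N)\ge\varepsilon$. So $A$ is low under $\mathbb P_0$ and high under each $\mathbb P_i$.

We strengthen the oracle so that it reports the contribution of each block to $A^\top u$ separately. The transcript then consists of scalars $y_k=\langle W_k,A\rangle$, each $W_k$ supported on one block. Padding with zero measurements, we take their number $\ell$ to be fixed. Call row $i$ *long* if $\|A_i\|>r_1$.

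**Step 1: long rows cannot be listed.** Let $S$ be a set of rows of a fixed block, computed from $y$ and independent randomness. We claim that
$$
\mathbb E_0\,\#\{i\in S:\ i\text{ is long}\}\le\frac8{t^2}\,\mathbb E_0|S|+3N.\tag{7}
$$

Condition on the other blocks and on the extra randomness. Then $y$ amounts to $q$ adaptive products with one $b\times N$ matrix. By Lemma 7, the density of this matrix with respect to $\gamma$ is at most $(1-2e^{-99t^2})^{-b}\le e^N$. For its rows, define the following functions of $y$:
$$
\xi_i=\mathbb E_\gamma[\|A_i\|^2\mid y]-N,\qquad u_i=\mathbb E_\gamma[\|A_i\|\mid y],\qquad J=\{i:\xi_i\ge t\sqrt N/2\}.
$$

Fix a set $I$ of $N$ rows. Given the rows outside $I$, the transcript amounts to at most $qN$ adaptive scalar measurements of the $N\times N$ submatrix $A_I$. Lemma 8 and conditional Jensen's inequality give
$$
\mathbb E_\gamma e^{\lambda\sum_{i\in I}\xi_i}\le e^{2\lambda^2qN}.
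$$
Take $\lambda=400t/\sqrt N\le1/4$. For small $c_0$,
$$
\gamma(I\subseteq J)\le\exp(-200t^2N+320000\,t^2q)\le e^{-190t^2N}.
$$
There are $\binom bN\le(eK)^N\le e^{81t^2N}$ choices of $I$. Hence $\gamma(|J|\ge N)\le e^{-100t^2N}$, and
$$
\mathbb E_0|J|\le N+b\,e^Ne^{-100t^2N}\le2N.
$$

The function $\Psi=\big(\sum_{i\in S}(\|A_i\|-u_i)^2\big)^{1/2}$ is $1$-Lipschitz on each fiber. By Lemma 9(a), $\mathbb E_\gamma[\Psi^2\mid y]\le|S|$. Lemma 10 therefore gives $\mathbb E_0\Psi^2\le2\mathbb E_0|S|+16N$.

For $i\notin J$ we have $u_i\le\sqrt{N+\xi_i}\le\sqrt N+t/4\le r_1-t/2$. So $S$ contains at most $|J|+4\Psi^2/t^2$ long rows. This proves (7).

**Step 2: revealing the transcript gradually.** Rescale the $W_k$ so that $|\langle W_k,A\rangle|\le1/2$ whenever all row norms are at most $r_{12}$. For each $k\in[\ell]$, generate signs $\zeta_{k,1},\zeta_{k,2},\dots$ with
$$
\mathbb P(\zeta_{k,j}=\pm1\mid A)=(1\pm y_k)/2,
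$$
all conditionally independent given $A$. The signs can be generated from $y$ and independent randomness. Conversely, by the law of large numbers, the signs of stage $k$ determine $y_k$ almost surely.

Time runs in lexicographic order over the pairs $(k,j)$ with $k\in[\ell]$ and $j\ge0$. It starts at $o=(1,0)$ and ends at the additional time $(\ell+1,0)$. Let $\mathcal F_{(k,j)}$ be generated by all signs of the stages before $k$ and the first $j$ signs of stage $k$.

The time set is countable and well ordered, so optional stopping applies to bounded martingales. By Lévy's upward theorem, the value of such a martingale at $(k+1,0)$ is the limit of its values at $(k,j)$ as $j\to\infty$.

By Lemma 8 and Bayes' rule, the law of $A$ under $\mathbb P_i^*$ given $\mathcal F_{(k,j)}$ is supported on the fiber of $y_1,\dots,y_{k-1}$. Its density with respect to the standard Gaussian measure on that fiber is proportional to
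$$
\mathbf 1\{\|A_i\|\le r_{12}\}\ \prod_{i'\ne i}\mathbf 1\{\|A_{i'}\|\le r_{10}\}\ \prod_{j'\le j}\big(1+\zeta_{k,j'}\langle W_k,A\rangle\big).
$$
This formula has three consequences.

1. The density is log-concave, so Lemma 9(b) applies.
2. One new sign multiplies any posterior probability by at most $3$.
3. The blocks are independent under the posterior. A new sign changes only the posterior of the block supporting $W_k$.

**Step 3: bounded likelihood ratios.** Fix $i$. Let $Y_\tau$, $\alpha_\tau$ and $\beta_\tau$ be the probabilities under $\mathbb P_i^*(\,\cdot\mid\mathcal F_\tau)$ of the events
$$
\|A_i\|>r_1,\qquad\|A_i\|\le r_{10},\qquad\|A_i\|\ge r_{11},
$$
respectively. Let $\tau_i$ be the first time with $Y_\tau>1/6$, and let $\tau_i=\infty$ if there is none.

Lemma 7 gives $Y_o\le1/6$. By the limit property, $\tau_i$ is almost surely not of the form $(k,0)$. Property 2 then gives $Y_\tau\le1/2$ for all times $\tau\le\tau_i$. At these times, Lemma 9(b) yields
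$$
\alpha_\tau\ge1-e^{-81t^2/2}\ge\tfrac{11}{12},\qquad\beta_\tau\le e^{-50t^2}.\tag{8}
$$

The density processes of $\mathbb P_0$ and $\mathbb P_i$ with respect to $\mathbb P_i^*$ are $\alpha_\tau/\alpha_o$ and $\beta_\tau/\beta_o$. Since $\alpha_{\tau\wedge\tau_i}>0$ holds $\mathbb P_i^*$-almost surely,
$$
Z_{i,\tau}=\frac{\beta_{\tau\wedge\tau_i}/\beta_o}{\alpha_{\tau\wedge\tau_i}/\alpha_o}
$$
is the density of $\mathbb P_i$ with respect to $\mathbb P_0$ on $\mathcal F_{\tau\wedge\tau_i}$. It is thus a $\mathbb P_0$-martingale with mean $1$. Lemma 7 gives $\beta_o\ge\frac13e^{-(11t+1)^2}$, so for $t\ge t_0$,
$$
0\le Z_{i,\tau}\le\Lambda:=e^{72t^2}.
$$
Write $Z_i$ for its final value.

**Step 4: few rows are stopped.** Let $S^*=\{i:\tau_i<\infty\}$. On the event $i\in S^*$, (8) gives
$$
\mathbb P_0(i\text{ is long}\mid\mathcal F_{\tau_i})=\frac{Y_{\tau_i}-(1-\alpha_{\tau_i})}{\alpha_{\tau_i}}\ge\frac1{12}.
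$$
Let $S$ be the part of $S^*$ in one block. It is a function of the signs, so (7) applies and gives
$$
\tfrac1{12}\mathbb E_0|S|\le\tfrac8{t^2}\mathbb E_0|S|+3N.
$$
Hence $\mathbb E_0|S|\le72N$. Summing over the blocks, $\mathbb E_0|S^*|/(Kb)\le72/K$.

**Step 5: a second moment bound.** Let $i$ and $i'$ lie in different blocks. By property 3, each sign can change at most one of $Z_{i,\tau}$ and $Z_{i',\tau}$, and which one is known beforehand. Their product is therefore a bounded martingale within each stage. By bounded convergence, its mean is also preserved at the end of each stage. Thus $\mathbb E_0Z_iZ_{i'}=1$.

For $i,i'$ in the same block, $\mathbb E_0Z_iZ_{i'}\le\Lambda$. Hence the average $\bar Z=(Kb)^{-1}\sum_iZ_i$ has mean $1$ and variance at most $\Lambda/K\le e^{-8t^2}$.

Let $E$ be the event that the test answers "low". The event $E\cap\{\tau_i=\infty\}$ belongs to the final stopped $\sigma$-field, so $\mathbb P_i(E)\ge\mathbb E_0[Z_i\mathbf 1_E\mathbf 1_{i\notin S^*}]$. Therefore
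$$
\frac1{Kb}\sum_i\mathbb P_i(E)\ \ge\ \mathbb E_0[\bar Z\mathbf 1_E]-\frac{72\Lambda}K\ \ge\ \mathbb P_0(E)-e^{-4t^2}-72e^{-8t^2}.
$$
Averaging over the seed gives $\delta\ge1-\delta-0.1$, which contradicts $\delta\le1/3$. ∎

### B.4 Proof of Proposition 4

Here $A$ is $N\times N$, so $\rho(A^+)\le N+1\le\rho$. Put $\eta=t/\sqrt N\le c_0$ and $\theta=N(1+3\eta/4)$. For $a\in\mathbb R^N$, let
$$
g(a)=1-\frac{2(\|a\|^2-N)}{\eta N},\qquad w(a)=g(a)_+^2,\qquad\omega=\mathbb E_\gamma w .
$$
Under $\gamma$, we have $\mathbb Eg=1$, $\operatorname{Var}g=8/t^2$ and $\mathbb E(g-1)^4\le960/t^4$. Thus $\omega\ge1$ by Jensen's inequality, and $\mathbb E_\gamma w^2\le2$ for $t\ge t_0$.

Let $\nu$ have density $w/\omega$ with respect to $\gamma$. Then
$$
\mathrm{KL}(\nu\|\gamma)\le\log\mathbb E_\gamma w^2\le1,\qquad\mathbb E_\nu g^{-2}\le1,\qquad\nu(g>3/2)\le8/t.\tag{9}
$$
The last bound uses the Cauchy–Schwarz and Chebyshev inequalities.

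Under $\mu_0$, let the rows be independent with law $\nu$. Under $\mu_i$, let row $i$ be standard Gaussian instead. Denote the densities with respect to $\gamma$ by $f_0$ and $f_i$.

A row with $g>0$ has squared norm below $N(1+\eta/2)$. Since $\varepsilon\le\eta/5$, the matrix is low under $\mu_0$. A matrix is high if one row has squared norm at least $N(1+\eta)$ and all the others have $g>0$.

**Step 1: a map that preserves the answers.** Define
$$
\Phi_iA=A+\eta\,(Pe_i)\,\tilde A_i^\top .
$$
On each fiber this is the bijection $\tilde A\mapsto(I+\eta Pe_ie_i^\top P)\tilde A$. Its determinant is $(1+\eta P_{ii})^{N'}$, where $N'=\operatorname{rank}P'$.

Row $j$ of $\Phi_iA$ is $A_j+\eta P_{ij}\tilde A_i$. So $g(A_j)$ changes by at most
$$
c_{ij}=\frac4N|P_{ij}|\,|\langle A_j,\tilde A_i\rangle|+\frac2NP_{ij}^2\|\tilde A_i\|^2 .
$$
We have $\sum_i\langle A_j,\tilde A_i\rangle^2\le\|A\|_2^4$ and $\|\tilde A_i\|\le\|A\|_2$. By (5) and Cauchy–Schwarz, each $j$ satisfies
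$$
\sum_{i\ne j}c_{ij}\le\frac6N\|A\|_2^2\sqrt{1-P_{jj}}.
$$
A second application gives, $\mu_0$-almost surely,
$$
\frac1N\sum_i\sum_{j\ne i}\frac{c_{ij}}{g(A_j)}\le\frac{6\|A\|_2^2\sqrt q}{N^2}\Big(\sum_jg(A_j)^{-2}\Big)^{1/2}.\tag{10}
$$

**Step 2: most pairs are good.** Call $(A,i)$ *good* if

- (a) $P_{ii}\ge0.9$ and $\|\hat A_i\|\le0.1\sqrt N$;
- (b) $\|\tilde A_i\|\le\sqrt{P_{ii}N'}+t$;
- (c) $g(A_i)\le3/2$, that is, $\|A_i\|^2\ge N(1-\eta/4)$;
- (d) all $g(A_j)$ are positive, and $\sum_{j\ne i}c_{ij}/g(A_j)\le1/2$.

Let $A\sim\mu_0$, and let $i$ be uniform and independent of $A$. By (9), $\mathrm{KL}(\mu_0\|\gamma)\le N$. Lemma 10 with no measurements, together with the standard bound $\mathbb E_\gamma\|A\|_2\le2\sqrt N$, gives $\mathbb E_{\mu_0}\|A\|_2^2\le24N$. By (5), condition (a) then fails with probability at most $Cq/N$.

For (b), take $\Psi^2=\sum_i(\|\tilde A_i\|-\sqrt{P_{ii}N'})^2$. Under $\gamma$ and given $y$, the variable $\|\tilde A_i\|^2$ has the law of $P_{ii}\chi^2_{N'}$. Since $\mathbb E(\chi_k-\sqrt k)^2\le\operatorname{Var}(\chi_k^2)/k=2$, we get $\mathbb E_\gamma[\Psi^2\mid y]\le2N$. Lemma 10 gives $\mathbb E_{\mu_0}\Psi^2\le20N$, so (b) fails with probability at most $20/t^2$.

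By (9), condition (c) fails with probability at most $8/t$.

With probability at least $0.98$, we have both $\|A\|_2^2\le2400N$ and $\sum_jg(A_j)^{-2}\le100N$. By (10), condition (d) therefore fails with probability at most $0.02+C\sqrt{q/N}$.

For large $t_0$ and small $c_0$, the pair $(A,i)$ is good with probability at least $0.9$.

**Step 3: change of variables.** Let $(A,i)$ be good. By (a) and (c),
$$
\langle A_i,\tilde A_i\rangle\ge\|A_i\|\big(\|A_i\|-0.1\sqrt N\big)\ge0.8N.
$$
So row $i$ of $\Phi_iA$ has squared norm at least $N(1-\eta/4)+1.44\eta N\ge N(1+\eta)$. By (d), every other row still has $g>0$. Hence $\Phi_iA$ is high.

By (c), (d) and $\omega\ge1$,
$$
\frac{f_i(\Phi_iA)}{f_0(A)}\ge\frac{\omega}{w(A_i)}\prod_{j\ne i}\Big(1-\frac{c_{ij}}{g(A_j)}\Big)^2\ge\frac49\cdot\frac14=\frac19 .
$$
By (b), $\|\tilde A_i\|^2\le P_{ii}N'+3t\sqrt N\le3N$. The factor $R$ in (4) thus satisfies
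$$
\log R=N'\log(1+\eta P_{ii})-\Big(\eta+\frac{\eta^2P_{ii}}2\Big)\|\tilde A_i\|^2\ge-3\eta t\sqrt N-2\eta^2N=-5t^2 .
$$

Let $F$ be the set of high matrices on which the test answers "low". Since $\Phi_i$ preserves the transcript, (4) with $h=f_i\mathbf 1_F$ gives
$$
\mu_i(F)\ge\tfrac19e^{-5t^2}\,\mu_0\big((A,i)\text{ is good and the answer is low}\big).
$$
Averaging over $i$ and the seed gives $\delta\ge\frac19e^{-5t^2}(0.9-\delta)>e^{-6t^2}$. This contradicts $L\ge6t^2$. ∎

### B.5 Proof of Proposition 5

Let $A$ be a standard Gaussian $N\times N$ matrix, with density $p$. Put $\theta=4N^2/\rho\ge4N$. Call $A$ *regular* if $\|A\|_2\le3\sqrt N$ and all its squared row norms are at most $2N$. By (3) and Lemma 9(a), this has probability at least $0.9$ when $N\ge N_0$. A regular matrix is low and satisfies $\rho(A^+)\le\rho/2+1\le\rho$.

As Borel functions of the transcript, choose a unit vector $v$ in the range of $P'$ and an index $i$ with $P_{ii}\ge1-c_0$. Such an index exists by (5). Put
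$$
X=10\sqrt\theta\,(Pe_i)v^\top .
$$
The map $A\mapsto A+X$ is a translation within each fiber.

Suppose that $A$ is regular. For small $c_0$, row $i$ of $A+X$ has norm at least $9\sqrt\theta$. By (5), every other row has norm at most $(2^{-1/2}+10\sqrt{c_0})\sqrt\theta\le\sqrt\theta$. Moreover,
$$
\|(A+X)^+\|_F^2\le\theta\big(1+(\sqrt{\rho/2}+10)^2\big)\le61\rho\theta .
$$
So $A+X$ is high and $\rho((A+X)^+)\le\rho$.

We now replace $X$ by a member of a fixed finite set. Take an $s$-net of the unit ball of $\mathbb R^N$ with $s=\sqrt{\rho/N}/40$ and at most $(3/s)^N$ points. Let $\mathcal X$ consist of the matrices $10\sqrt\theta\,x'v'^\top$ with $x',v'$ in the net. Then $|\mathcal X|\le(14400N/\rho)^N$.

Some $X'\in\mathcal X$ has $\|X-X'\|_F\le20s\sqrt\theta=\sqrt N$. Since $X-X'$ has rank at most two, a regular $A$ satisfies $|\langle A,X-X'\rangle|\le3\sqrt2N$. Hence
$$
p(A+X-X')/p(A)\ge e^{-5N}.
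$$

Let $F$ be the set of high matrices $B$ with $\rho(B^+)\le\rho$ on which the test answers "low". By (4),
$$
\begin{aligned}
\sum_{X'\in\mathcal X}\mathbb P(A+X'\in F)
&=\mathbb E\Big[\mathbf 1_F(A+X)\sum_{X'\in\mathcal X}\frac{p(A+X-X')}{p(A)}\Big]\\
&\ge e^{-5N}\,\mathbb P(A\text{ is regular and the answer is low}).
\end{aligned}
$$
The set $\mathcal X$ does not depend on the seed, so averaging gives $\delta|\mathcal X|\ge e^{-5N}(0.9-\delta)\ge e^{-5N}/2$. As $N\ge\rho$, this implies $L<25N\log(2N/\rho)$, a contradiction. ∎

### B.6 Proof of Theorem 2

For the upper bound, either read the whole matrix or apply Theorem 1 with $\kappa=\varepsilon^{-2}$. Algorithm 1 returns the norm of a row, so a successful output is exact when $\Delta\ge\varepsilon M$.

For the lower bound, set
$$
\varepsilon_0=c_0/5,\qquad u=\varepsilon^2\rho,\qquad U=\varepsilon^{-2}\log(1+u),\qquad V=\frac{L}{\log(2+L/\rho)}.
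$$
We have $Q\ge1$, since an algorithm without queries cannot succeed on both $A$ and $2A$. We may therefore assume that each integer $N$ below exceeds any required absolute constant.

**(i) $Q\gtrsim\min\{n,U\}$.** Put $a=e^{-161t_0^2}$, $N=\lfloor a\min\{n,U\}\rfloor$ and $t=\max\{t_0,2\varepsilon\sqrt N\}$. Then $t\le c_0\sqrt N$ and $t^2\le t_0^2+4a\log(1+u)$. Using $644a\le1/2$ and $\log(1+u)\le u/\sqrt{1+u}$, we get
$$
Ne^{161t^2}\le U\sqrt{1+u}\le\rho .
$$
So Proposition 3 applies.

**(ii) $Q\gtrsim\min\{n,\rho,L/\varepsilon^2\}$.** If $L<6t_0^2$, this follows from (i), because $U\ge\frac12\min\{\rho,\varepsilon^{-2}\}$. Otherwise, apply Proposition 4 with
$$
N=\big\lfloor\min\{n,\ \rho-1,\ L/(150\varepsilon^2)\}\big\rfloor,\qquad t=\min\{\sqrt{L/6},\ c_0\sqrt N\}.
$$

**(iii) $Q\gtrsim\min\{d,n,V\}$.** Put $N=\lfloor\min\{n,d-1,V/25\}\rfloor$. If $N<\rho$, then $N\le\min\{n,\rho,L/\varepsilon^2\}$, and (ii) gives $Q\gtrsim N$. Otherwise Proposition 5 applies, because $2N\le L$ and hence
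$$
25N\log(2N/\rho)\le V\log(2+L/\rho)=L .
$$

The sum of the three lower bounds is at least
$$
\min\{d,\ n,\ U+L/\varepsilon^2,\ \rho+V\},
$$
which is the expression in Theorem 2. ∎
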